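# Beyond the Privacy Blanket: A Public-Coin Compiler from Robust Shuffle Protocols to Differentially Oblivious Shuffling

Claude

*Autonomous unpublished manuscript*

## Abstract

The *shuffle model* of differential privacy assumes a trusted party that hides who sent each message. Gordon, Katz, Liang, and Xu proposed replacing this party by an $(\epsilon,\delta)$-*differentially oblivious* shuffle protocol, which only has to hide the exchange of two messages. The replacement is known to work for locally private randomizers and for a few particular multi-message protocols. For a general protocol, the direct argument multiplies $\epsilon$ by the total number of messages.

We give a compiler for every non-interactive shuffle-model protocol that is *robust*, meaning that it remains private when a further small constant fraction of the $n$ users is corrupted. The compiled protocol makes one call to an arbitrary differentially oblivious shuffler. We assume static semi-honest corruptions, and public coins that the adversary sees but that are not an input to the shuffler.

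Suppose each user of the original protocol sends $m$ messages of $\ell$ bits, and let $\beta$ be a failure parameter. If $m\epsilon$ is below a small constant, the compiled protocol sends $O(m)$ messages per user, has the same output distribution, and adds $O(m\epsilon\log(1/\beta))$ to the privacy loss. For any constant $\epsilon$, the added loss can be reduced to any $\zeta>0$ using $\mathrm{poly}(m,\ell,\log(n/\beta),1/\zeta)$ messages per user. In both cases the shuffler's $\delta$ is multiplied by roughly $nm$. The proof charges the shuffler's entire leakage to the corruption of a small random set of users.

## 1 Introduction

Differential privacy [10] can be enforced by a trusted curator who holds all the data, or locally by each user, often at a large cost in accuracy. The *shuffle model* [6, 8, 11] lies between the two. Users send randomized messages to a trusted shuffler, and a server receives only their multiset. With several messages per user, this model matches the curator's accuracy for tasks such as summation [4, 14].

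Gordon, Katz, Liang, and Xu [15] asked how much anonymity the shuffler really has to provide. They call a shuffle protocol $(\epsilon,\delta)$-*differentially oblivious* if exchanging two honest messages changes the adversary's view only as much as differential privacy allows. They built such a protocol from onion routing. They also showed that it can replace the trusted shuffler in the "privacy blanket" analysis [3] of locally private randomizers.

It is natural to ask whether the rest of the shuffle model survives this replacement. The argument of [15] pairs executions on neighboring inputs so that they differ by one transposition. A general protocol comes with no such pairing, since its privacy may rest on small contributions from all $n$ users. If each user sends $m$ messages, then any rearrangement is a product of fewer than $nm$ transpositions. This gives an added privacy loss of $O(nm\epsilon)$, which is useful only when the shuffler is almost perfect.

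**Our contributions.** We show that the factor $n$ in this loss can be removed for every *robust* protocol. Fix a small constant $\eta>0$, and let $\Pi$ be any non-interactive shuffle-model protocol that is $(\epsilon',\delta')$-differentially private against $t+2\eta n$ corrupted users. We compile $\Pi$ into a public-coin protocol that makes one call to an $(\epsilon,\delta)$-differentially oblivious shuffler and is private against $t$ corrupted users. Below, $\beta$ is a failure parameter and constants depend on $\eta$.

- *Constant overhead for small $\epsilon$ (Theorem 3.1).* If $m\epsilon$ is below a small constant, each user sends $O(m)$ messages. The output distribution is unchanged, and the privacy loss is $\epsilon'+O(m\epsilon\log(1/\beta))$.
- *Polylogarithmic dependence on $n$ for any $\epsilon$ (Theorem 4.3).* For any $\zeta\in(0,1]$, the privacy loss can be made $\epsilon'+\zeta$. Each user sends $e^{2\epsilon}\cdot\mathrm{poly}(m,\ell,\log(n/\beta),1/\zeta)$ messages, where $\ell$ is the message length of $\Pi$. The output distribution changes by at most $2\beta$.

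The compiler uses both $\Pi$ and its privacy guarantee as black boxes. It therefore applies, for example, to the robust protocols for counting distinct elements and testing uniformity in [1]. The heart of the paper is Theorem 3.1. The second result combines it with a way of reducing the parameter $\epsilon$ of any differentially oblivious shuffler (Theorem 4.1).

The results have the following restrictions. As in [15], corruptions are static and semi-honest. The public coins are known to the adversary but are not an input to the shuffler, and we do not count them as communication. The shuffler's $\delta$ is still multiplied by roughly $nm$, so our theorems add nothing when $\epsilon=0$. We have not optimized constants and make no claim of practicality. We leave open whether robustness or the public coins can be dispensed with at similar cost.

### 1.1 Related Work

**Differentially oblivious shuffling.** Besides [15], Bünz et al. [7] construct a differentially oblivious shuffler. Zhou and Shi [18] and Zhou, Shi, Chan, and Maimon [19] prove optimal amplification bounds for locally private randomizers with such shufflers. Zhou and Shi also give multi-message protocols for summation and histograms. Balle, Bell, and Gascón [2] point out that important shuffle-model protocols had not been shown to work with differentially oblivious shufflers, and they propose a different relaxation.

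Ghazi et al. [13] analyze the split-and-mix summation protocol [16] with *imperfect shufflers*. These are pure differentially oblivious shufflers whose permutation does not depend on the messages. Their analysis uses an independent shuffler for each of a user's messages.

Each of these results treats a particular family of protocols, and within that family it is more efficient than ours. We know of no published theorem that covers all robust protocols.

**Robustness.** Balcer, Cheu, Joseph, and Mao [1] call a protocol robust if it stays private whenever a given fraction of the users takes part. This implies privacy against corruption of the remaining users, which is the property we use.

**Techniques.** Comparing noisy leakage with the full exposure of a few random values is a known idea in leakage-resilient cryptography [9] and in information theory [17]. We follow [17] in making the comparison one coordinate at a time. In those works the leakage acts independently on each coordinate. Here it is an arbitrary joint function of all senders, and the server's output does not separate into contributions of individual users.

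In Section 4 we hash messages into buckets, as Bell et al. [5] do. We also hide a message among copies of itself, as in the blanket and "clones" analyses [3, 12].

## 2 Definitions

**Closeness.** All random variables are discrete. For distributions $P,Q$ and real $\theta$, let
$$\Delta_\theta(P,Q)=\sum_z\big(P(z)-e^\theta Q(z)\big)_+=\max_E\big(P(E)-e^\theta Q(E)\big),$$
where $a_+=\max\{a,0\}$. This quantity is nonincreasing in $\theta$, is jointly convex in $(P,Q)$, and does not increase under post-processing. We say $P$ and $Q$ are *$(\epsilon,\delta)$-close* if both $\Delta_\epsilon(P,Q)$ and $\Delta_\epsilon(Q,P)$ are at most $\delta$. We use the standard group-privacy bound.

**Fact 2.1.** *If $P_{i-1}$ and $P_i$ are $(\epsilon,\delta)$-close for $i=1,\dots,k$, then $P_0$ and $P_k$ are $(k\epsilon,ke^{k\epsilon}\delta)$-close.*

**The shuffle model.** In an *$m$-message protocol* $\Pi$, user $i$ applies a randomizer to its input $x_i$ and obtains a list $y_i$ of $m$ messages of $\ell$ bits each. Shorter lists can be padded with a null message. The randomizers may differ between users and may use public coins. An ideal shuffler gives the server the multiset of all $nm$ messages, from which the server computes its output.

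**Differentially private protocols.** The adversary controls the server and a set $A$ of users, fixed before any coins are drawn. All parties follow the protocol. The adversary's view consists of the public coins together with the inputs, coins, and received messages of the parties it controls. Probabilities are over all coins, including the public ones.

**Definition 2.2** ([15]). *A protocol is $(\epsilon,\delta)$-DP for $t$ corrupted users if, whenever $|A|\le t$ and two input vectors differ only at one user outside $A$, the two views are $(\epsilon,\delta)$-close.*

**Shuffle protocols.** In a *shuffle protocol* $\Sigma$, each user supplies the same fixed number of messages and the server outputs their multiset. Unless we state a correctness error, the output is always correct.

**Definition 2.3** ([15], with several messages per user). *$\Sigma$ is $(\epsilon,\delta)$-differentially oblivious for $t$ corrupted users if, whenever $|A|\le t$ and two lists of messages differ by a transposition of two positions held by honest users, the two views are $(\epsilon,\delta)$-close.*

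The two positions may belong to the same user. Subject to this definition, the view may depend on the messages in any way. When our protocols call $\Sigma$, they pass it only the messages to be shuffled. Any coins of $\Sigma$, public or private, are independent of ours.

## 3 Compiling Robust Protocols

The compiler pads each user's messages with empty ones and masks them all. It is given in Figure 1. For $\eta\in(0,1)$, set
$$\kappa=\frac{2-\eta}{\eta},\qquad K=\lceil 2\kappa^2\rceil .$$

> **Slots:** Each user has $2K$ blocks of $m$ slots: $K$ *own blocks* and $K$ *pool blocks*. There are $N=2Kmn$ slots in all.
>
> **Public coins:** A function $H:\mathbb F\to\mathbb F$ drawn from an $N$-wise independent family. Here $\mathbb F$ is a field of size at least $N^2/\beta$, large enough to encode every message and an extra symbol $\bot$.
>
> **Padding:** User $i$ computes $y_i$ as in $\Pi$ and writes it in a uniformly chosen own block. It writes $\bot$ in all its other slots. Let $w(s)$ be the content of slot $s$.
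>
> **Masking:** For each of its slots $s$, the user picks a uniform $a_s\in\mathbb F$ and submits $(a_s,H(a_s)+w(s))$ to $\Sigma$.
>
> **Output:** The server removes the masks, discards every $\bot$, and continues as in $\Pi$.

*Figure 1: The compiled protocol, with parameters $\eta$ and $\beta$.*

The function $H$ can be a random polynomial of degree less than $N$, or a fully random function. Each user evaluates it once per slot. The messages have length $O(\ell+\log(N/\beta))$. Whenever $\Sigma$ is correct, the server obtains exactly the multiset it would obtain in $\Pi$.

**Theorem 3.1.** *Let $\eta\in(0,1)$ and $\beta\in(0,1/e]$. Let $\Pi$ be an $m$-message protocol that is $(\epsilon',\delta')$-DP for $t+2\eta n$ corrupted users. Let $\Sigma$ be $(\epsilon,\delta)$-differentially oblivious for $t$ corrupted users, possibly with a correctness error. Suppose that $\lambda:=\kappa Km\epsilon$ lies in $(0,1/44]$. Then the public-coin protocol of Figure 1 is $(\epsilon'',\delta'')$-DP for $t$ corrupted users, where*
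$$\epsilon''=\epsilon'+23\lambda\ln(1/\beta),\qquad \delta''=3\delta'+2\beta+2e^{-\eta n/3}+32Kmn\,e^{\epsilon''}\delta .$$

**Overview of the proof.** The masks make the input of $\Sigma$ independent of the users' data. In effect, $\Sigma$ attaches a random tag to each slot and leaks information about this assignment, while the server learns the content that goes with each tag.

The pool blocks are always empty in the real protocol, so we may treat all pool slots as interchangeable. Messages placed there would be perfectly shuffled. Moving one user to the pool costs $m\epsilon$, and we cannot afford to pay this for every user.

Instead we process each user as follows. With probability $1-\eta$ we move its messages to the pool. With probability $\eta$ we *open* the user, giving the adversary its messages and the tags of all its $2K$ blocks. We show that, on average, this does not make neighboring inputs harder to distinguish, apart from an error proportional to $\delta$. The reason is that a real execution points to the tags of just one of the user's blocks, whereas opening reveals all of them.

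Formally, the real placement equals $1-\eta$ times the pool placement plus $\eta$ times a *signed* post-processing of the opened data. The data-processing inequality does not apply to a signed map. However, this map contracts variance by the factor $\kappa^2/K$. That is enough for a suitably smoothed version of $\Delta_\theta$ (Lemma 3.4).

We process every honest user except the one whose input changes, and move that user to the pool directly. At the end about $\eta n$ users are open and all others are perfectly shuffled. This is an execution of $\Pi$ with a few more corruptions.

### 3.1 Notation and Preliminaries

**The adversary's view.** The first lemma concerns any protocol that fills $N$ slots independently of $H$ and then performs the masking step of Figure 1. We use it again in Section 4.

Fix $A$ with $|A|\le t$, and let $S$ be the set of honest slots. Let $v$ be the adversary's *side information*: the corrupted users' inputs, the coins they use to fill their slots, and the public coins used to fill slots.

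A *tagging* is a random pair $(c,\Lambda)$, where $c$ is an injective function on $S$ and $\Lambda$ is arbitrary leakage. It is *$(\epsilon,\delta)$-swappable* if $(c\circ\tau,\Lambda)$ and $(c,\Lambda)$ are $(\epsilon,\delta)$-close for every transposition $\tau$ of $S$. For a tagging drawn independently of $(v,w)$, the *observation* is
$$\big(v,\ \Lambda,\ z(c,w)\big),\qquad\text{where}\quad z(c,w)=\{(c(s),w(s)):s\in S\}.$$
Since $z(c,w)$ is an unordered set, every permutation $\pi$ of $S$ satisfies
$$z(c\circ\pi,w\circ\pi)=z(c,w).\tag{1}$$

**Lemma 3.2.** *If $\Sigma$ is $(\epsilon,\delta)$-differentially oblivious for $t$ corrupted users, there is an $(\epsilon,\delta)$-swappable tagging with the following property. For any two distributions of $(v,w)$ and any $\theta\geq0$, the value of $\Delta_\theta$ between the two views is at most $\beta$ plus its value between the two observations.*

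*Proof.* The $N$ values $a_s$ are distinct except with probability at most $N^2/|\mathbb F|\le\beta$. This event is independent of $(v,w)$, so by convexity we may condition on it at an additive cost of $\beta$.

By $N$-wise independence, the list submitted to $\Sigma$ is then uniform among lists with distinct first coordinates, independently of $(v,w)$. Let $c$ be its honest part. Let $\Lambda$ be the adversary's view of $\Sigma$, which includes the corrupted part of the list. The execution of $\Sigma$ depends on $(v,w,H)$ only through the list. Hence $(c,\Lambda)$ is independent of $(v,w)$.

The distribution of the list is invariant under any transposition $\tau$ of $S$. So $(c\circ\tau,\Lambda)$ is distributed as $c$ together with the view of $\Sigma$ run on $c\circ\tau$. Applying Definition 2.3 to each fixed list shows that the tagging is swappable.

The full view is determined by $(v,\Lambda,H)$. Given $(v,w,c,\Lambda)$, the function $H$ is a random member of its family conditioned on its values at the $N$ points $a_s$. These points and values can be read from $z(c,w)$ for honest slots, and from $(v,\Lambda)$ for corrupted slots. The view can therefore be sampled from the observation alone. $\square$

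We now return to Figure 1. Replace $c$ by $c\circ\rho$, where $\rho$ is an independent uniform permutation of all honest pool slots. These slots hold $\bot$, so by (1) the observation is unchanged. The tagging remains swappable because $\rho\tau\rho^{-1}$ is a transposition whenever $\tau$ is. We may thus assume that
$$(c\circ\pi,\Lambda)\text{ is distributed as }(c,\Lambda)\text{ for every permutation }\pi\text{ of the honest pool slots.}\tag{2}$$

**Hybrid experiments.** Fix input vectors $\mathbf x,\mathbf x'$ that differ only at an honest user $i^*$. A *state vector* $\omega$ puts each honest user $i$ in one of three states.

- $\mathsf{own}$: the list $y_i$ is placed in a uniform own block of user $i$.
- $\mathsf{pool}$: the list $y_i$ is placed in a uniform pool block of user $i$.
- $\mathsf{open}$: the list $y_i$ is not placed. Instead the observation is extended with $y_i$ and with the restriction of $c$ to the slots of user $i$.

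Unused slots hold $\bot$. The tagging is always independent of $v$, the lists $y_i$, and the choices of blocks. Let $P_\omega$ and $Q_\omega$ be the distributions of the observation on $\mathbf x$ and $\mathbf x'$. The real protocol corresponds to the vector $\omega_0$ in which every state is $\mathsf{own}$.

**A smoothed divergence.** Put $\alpha=1/(22\lambda)$, so that $\alpha\ge2$. Let $\theta$ be a random real with the Laplace density $f(\theta)=\frac\alpha2e^{-\alpha|\theta-\epsilon''|}$. For real $a,b$ and absolutely summable real functions $P,Q$, define
$$\Phi(a,b)=\mathbb E_\theta\,(a-e^\theta b)_+,\qquad D(P,Q)=\sum_z\Phi(P(z),Q(z)).$$
We allow $P$ and $Q$ to take negative values.

**Lemma 3.3.** *The following hold.*

1. *$D$ is jointly convex. It does not increase when both arguments are pushed forward by the same function.*
2. *$|D(P,Q)-D(P',Q')|\le\|P-P'\|_1+\frac43e^{\epsilon''}\|Q-Q'\|_1$.*
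3. *For distributions $P,Q$, we have $D(P,Q)\le1$ and*
$$\tfrac12\Delta_{\epsilon''}(P,Q)\le D(P,Q)\le\Delta_{\epsilon'+2m\epsilon}(P,Q)+\beta/2 .$$
4. *For $a,b>0$ we have $\Phi(a,b)=b\,\phi(a/b)$, where $\phi''$ is positive and continuous and $\phi''(r)\le e^{(\alpha+1)|\ln(r/r')|}\phi''(r')$ for all $r,r'>0$.*

*Proof.* The function $\Phi$ is convex and positively homogeneous, hence subadditive. This gives the first claim. The second follows from $\mathbb E\,e^\theta=e^{\epsilon''}\alpha^2/(\alpha^2-1)\le\frac43e^{\epsilon''}$.

For distributions, $D=\mathbb E_\theta\Delta_\theta$, and $\Delta_\theta\in[0,1]$ is nonincreasing in $\theta$. The lower bound in the third claim holds because $\Pr[\theta\le\epsilon'']=1/2$. For the upper bound, note that $2m\epsilon\le\lambda\le\lambda\ln(1/\beta)$. Hence $\epsilon''-(\epsilon'+2m\epsilon)\ge\ln(1/\beta)/\alpha$, and so $\Pr[\theta<\epsilon'+2m\epsilon]\le\beta/2$.

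Finally, $\phi(r)=\mathbb E(r-e^\theta)_+$ has $\phi'(r)=\Pr[\theta<\ln r]$ and $\phi''(r)=f(\ln r)/r$. This gives the fourth claim. $\square$

### 3.2 Step 1: Data Processing for a Signed Map

For $p:\{\pm1\}^K\to\mathbb R$, define a function $Tp$ on $[K]\times\{\pm1\}$ by
$$(Tp)(j,b)=\sum_{\sigma\in\{\pm1\}^K}p(\sigma)\,\frac{1+\kappa b\sigma_j}{2K}.$$
Since $\kappa>1$, some coefficients are negative. For each $\sigma$ their absolute values sum to $\kappa$, so $\|Tp\|_1\le\kappa\|p\|_1$. Write $\xi=Km\epsilon$, so that $\lambda=\kappa\xi$.

**Lemma 3.4.** *Let $p,q:\{\pm1\}^K\to[0,\infty)$ satisfy $\max p\le e^{2\xi}\min p$ and $\max q\le e^{2\xi}\min q$. Then $D(Tp,Tq)\le D(p,q)$.*

*Proof.* All expectations are over uniform $\sigma$ or uniform $(j,b)$. Let
$$\bar p=\mathbb E\,p(\sigma),\qquad \hat p_j=\mathbb E[p(\sigma)\sigma_j],\qquad p^\circ(j,b)=\bar p+\kappa b\hat p_j,$$
and use the same notation for other functions on the cube. Then $Tp=\frac{2^K}{2K}p^\circ$. By homogeneity it suffices to prove
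$$\mathbb E\,\Phi(p^\circ,q^\circ)\le\mathbb E\,\Phi(p,q).\tag{3}$$

The averages of $p$ over the two halves $\sigma_j=\pm1$ are $\bar p\pm\hat p_j$. They are within a factor $e^{2\xi}$ of each other, so $|\hat p_j|\le\bar p\tanh\xi\le\xi\bar p$. Thus $|p^\circ-\bar p|\le\lambda\bar p$. It follows that both $p$ and $p^\circ$ have mean $\bar p$ and take values in $[e^{-2\lambda}\bar p,e^{2\lambda}\bar p]$. The same holds for $q$.

If $\bar p=0$ or $\bar q=0$, both sides of (3) equal $\bar p$. Otherwise let $r=\bar p/\bar q$. For any value $(a,a')$ taken by $(p,q)$ or by $(p^\circ,q^\circ)$, Taylor's theorem gives
$$\Phi(a,a')=a'\phi(r)+\phi'(r)(a-ra')+\frac{\phi''(\tilde r)}{2a'}\,(a-ra')^2\tag{4}$$
for some $\tilde r\in[e^{-4\lambda}r,e^{4\lambda}r]$. By Lemma 3.3(4), any two of the weights $\phi''(\tilde r)/(2a')$ differ by a factor of at most
$$e^{8(\alpha+1)\lambda+4\lambda}\le e^{14\alpha\lambda}=e^{7/11}<2 .$$
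So all the weights lie in $[W,2W]$ for some $W>0$.

The first two terms of (4) contribute equally to both sides of (3). For the last term, let $g=p-rq$. This function has mean zero, so $(p^\circ-rq^\circ)(j,b)=\kappa b\hat g_j$. The coordinates $\sigma_j$ are orthonormal, so $\sum_j\hat g_j^2\le\mathbb E\,g^2$. The last term therefore contributes at most
$$2W\cdot\frac{\kappa^2}{K}\sum_j\hat g_j^2\le W\,\mathbb E\,g^2$$
to the left side of (3). It contributes at least $W\,\mathbb E\,g^2$ to the right side. $\square$

### 3.3 Step 2: Moving One User to the Pool

**Lemma 3.5.** *Suppose user $i$ has state $\mathsf{own}$ in $\omega$. Let $\omega'$ and $\omega''$ be obtained by changing its state to $\mathsf{pool}$ and $\mathsf{open}$, respectively. Then*
$$D(P_\omega,Q_\omega)\le(1-\eta)\,D(P_{\omega'},Q_{\omega'})+\eta\,D(P_{\omega''},Q_{\omega''})+14Km\,e^{\epsilon''}\delta .$$

*Proof.* We express all three experiments in terms of the last one. For $j\in[K]$, the tags on the $j$th own block and the $j$th pool block of user $i$ are two distinct $m$-tuples. Name them $\gamma_j^{+1}$ and $\gamma_j^{-1}$ in lexicographic order. Define $\sigma_j\in\{\pm1\}$ so that the own block carries $\gamma_j^{\sigma_j}$.

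The observation in $\omega''$ is then equivalent to a pair $(u,\sigma)$. Here $u$ consists of the tuples $\gamma_j^{\pm1}$ and everything else in the observation except the restriction of $c$ to user $i$. In particular, $u$ includes $y_i$. Write $P(u,\sigma)$ and $Q(u,\sigma)$ for $P_{\omega''}$ and $Q_{\omega''}$, and let $T$ act on $\sigma$ separately for each $u$.

Let $F(u,j,b)$ be the observation obtained from $u$ by attaching the entries of $y_i$ to the tags $\gamma_j^b$ in place of $\bot$, and then deleting the extra data about user $i$. For uniform $j$, the observation in $\omega$ is $F(u,j,\sigma_j)$, and the observation in $\omega'$ is $F(u,j,-\sigma_j)$. Our choice of $\kappa$ gives
$$\frac{\mathbf 1[b=\sigma_j]}{K}=(1-\eta)\,\frac{\mathbf 1[b=-\sigma_j]}{K}+\eta\,\frac{1+\kappa b\sigma_j}{2K}.$$
Therefore $P_\omega=(1-\eta)P_{\omega'}+\eta F_*(TP)$, where $F_*$ denotes push-forward by $F$. The same identity holds for $Q$. By Lemma 3.3(1),
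$$D(P_\omega,Q_\omega)\le(1-\eta)D(P_{\omega'},Q_{\omega'})+\eta D(TP,TQ).\tag{5}$$

We next show that $P$ and $Q$ nearly satisfy the hypothesis of Lemma 3.4. For $J\subseteq[K]$, let $\pi_J$ exchange the $j$th own and pool blocks of user $i$ for every $j\in J$. This is a product of at most $Km$ transpositions. All slots of user $i$ hold $\bot$ in $\omega''$. Hence replacing $c$ by $c\circ\pi_J$ leaves $u$ unchanged and negates exactly the coordinates of $\sigma$ in $J$. By swappability and Fact 2.1, the resulting distribution is $(\xi,Kme^\xi\delta)$-close to $P$.

Averaging over $J$ shows that $P$ is equally close to the distribution $\bar P(u,\sigma)=2^{-K}\sum_{\sigma'}P(u,\sigma')$, which does not depend on $\sigma$. Let $\tilde P$ be $P$ truncated pointwise to the interval $[e^{-\xi}\bar P,e^\xi\bar P]$. Then
$$\|P-\tilde P\|_1=\Delta_\xi(P,\bar P)+e^{-\xi}\Delta_\xi(\bar P,P)\le(e^\xi+1)Km\delta\le3Km\delta .$$
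Define $\tilde Q$ in the same way. Lemma 3.4, applied for each $u$, gives $D(T\tilde P,T\tilde Q)\le D(\tilde P,\tilde Q)$.

By Lemma 3.3(2), replacing $(P,Q)$ by $(\tilde P,\tilde Q)$ changes $D(P,Q)$ by at most $7Kme^{\epsilon''}\delta$. It changes $D(TP,TQ)$ by at most $\kappa$ times that amount. Thus
$$D(TP,TQ)\le D(P,Q)+7(\kappa+1)Kme^{\epsilon''}\delta .$$
Substitute this into (5) and use $\eta(\kappa+1)=2$. $\square$

### 3.4 Putting it all Together

We now prove Theorem 3.1. Let $O$ be a random set containing each honest user other than $i^*$ independently with probability $\eta$. Let $\omega_O$ assign $\mathsf{open}$ to the users in $O$, assign $\mathsf{own}$ to $i^*$, and assign $\mathsf{pool}$ to all other honest users. Applying Lemma 3.5 to each honest user other than $i^*$ in turn gives
$$D(P_{\omega_0},Q_{\omega_0})\le\mathbb E_O\,D(P_{\omega_O},Q_{\omega_O})+14Kmn\,e^{\epsilon''}\delta .\tag{6}$$
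By a Chernoff bound, $|O|\le2\eta n$ except with probability at most $e^{-\eta n/3}$. Fix such a set $O$, and let $\omega^*$ be $\omega_O$ with the state of $i^*$ changed to $\mathsf{pool}$.

In $\omega^*$, all placed messages lie in pool slots of honest users outside $O$. A permutation of these slots does not affect the tags of open users. By (1) and (2), we may therefore permute their contents uniformly at random without changing the distribution of the observation.

After this change, the observation can be sampled from $v$, the lists $(y_i)_{i\in O}$, and the multiset of the remaining honest messages. To do so, place that multiset at random and draw an independent tagging. All of these data can be generated from the view of an adversary who corrupts $A\cup O$ in $\Pi$. Since $i^*\notin A\cup O$ and $|A\cup O|\le t+2\eta n$,
$$\Delta_{\epsilon'}(P_{\omega^*},Q_{\omega^*})\le\delta' .$$

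Now fix the block index chosen by $i^*$. By (1), moving its messages from that own block to the corresponding pool block has the same effect as composing $c$ with $m$ transpositions. Averaging over the index, $P_{\omega_O}$ and $P_{\omega^*}$ are $(m\epsilon,me^{m\epsilon}\delta)$-close, and so are $Q_{\omega_O}$ and $Q_{\omega^*}$. Chaining the three bounds gives
$$\Delta_{\epsilon'+2m\epsilon}(P_{\omega_O},Q_{\omega_O})\le e^{m\epsilon}\delta'+m\delta\big(e^{m\epsilon}+e^{\epsilon'+2m\epsilon}\big)\le\tfrac32\delta'+2me^{\epsilon''}\delta .$$

Combining this with (6) and Lemma 3.3(3), we obtain
$$\begin{aligned}\Delta_{\epsilon''}(P_{\omega_0},Q_{\omega_0})&\le2\Big(\tfrac32\delta'+2me^{\epsilon''}\delta+\tfrac\beta2+e^{-\eta n/3}+14Kmn\,e^{\epsilon''}\delta\Big)\\&\le3\delta'+\beta+2e^{-\eta n/3}+32Kmn\,e^{\epsilon''}\delta .\end{aligned}$$
Passing from observations to views adds $\beta$ by Lemma 3.2. The roles of $\mathbf x$ and $\mathbf x'$ are symmetric, so the theorem follows. $\square$

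**Remark.** The masks were used only to obtain a swappable tagging. Suppose $\Sigma$ is a single $\epsilon$-imperfect shuffler [13] acting on all slots. That is, it applies a message-independent random permutation whose probabilities change by a factor of at most $e^\epsilon$ under a transposition. Then the output positions already form an $(\epsilon,0)$-swappable tagging, with $\Lambda$ the positions of the corrupted slots. In this case Theorem 3.1 holds without masks and without $H$.

## 4 Amplifying Differential Obliviousness

Theorem 3.1 needs $\epsilon$ to be small. We now turn any differentially oblivious shuffler into a public-coin shuffler with as small a parameter as we wish. Section 4.1 gives the construction, Section 4.2 analyzes it, and Section 4.3 combines it with Theorem 3.1.

### 4.1 The Shuffling Protocol

Each user holds $k$ messages of $\ell$ bits, and the target parameter is $\epsilon_1\in(0,1]$. We encode messages as symbols from an alphabet of nearly linear size. Users then send enough publicly known cover symbols that any given symbol is likely to have many honest copies. Set
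$$M=nk,\qquad d=\lceil\log_2(M/\beta)\rceil,\qquad \ell'=\ell+2d,\qquad \nu=d\ell',$$
$$L=\left\lceil\frac{162\,e^{2\epsilon}\nu^2\ln(1/\beta)}{\epsilon_1^2}\right\rceil,\qquad B=\left\lceil\frac{8LM\nu}{n-t}\right\rceil .$$
The alphabet is $[d]\times[2M]\times[\ell']\times\{0,1\}$, which has size $4M\nu$.

> **Public coins:** For each user, $B$ independent uniform *cover symbols*. Also a masking function as in Figure 1, for $N=n(k\nu+2B+1)$ slots.
>
> **Data slots:** For each of its messages, a user appends a uniform $2d$-bit identifier to obtain $\tilde y\in\{0,1\}^{\ell'}$. It picks independent uniform buckets $h_1,\dots,h_d\in[2M]$. It writes the symbols $(r,h_r,j,\tilde y_j)$, for $r\in[d]$ and $j\in[\ell']$, in $\nu$ slots.
>
> **Cover slots:** The user has a pair of slots for each of its cover symbols. It writes the symbol in one of the two, chosen privately and uniformly, and writes $\bot$ in the other. It also has one *spare slot*, holding $\bot$.
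>
> **Masking:** All slots are masked and submitted to $\Sigma$ as in Figure 1.
>
> **Output:** The server removes the masks, discards every $\bot$, and subtracts the multiset of cover symbols. For each $(r,h)$ with exactly one remaining symbol of the form $(r,h,1,\cdot)$, it reads off the string in that bucket. It removes duplicate strings, deletes the identifiers, and outputs the resulting multiset.

*Figure 2: A shuffle protocol with improved obliviousness.*

**Theorem 4.1.** *Let $t<n$, $\epsilon\geq0$, $\epsilon_1\in(0,1]$, and $\beta\in(0,1/e]$. Suppose $\Sigma$ is $(\epsilon,\delta)$-differentially oblivious for $t$ corrupted users. Then Figure 2 is a public-coin shuffle protocol with correctness error at most $2\beta$, and it is*
$$\big(\epsilon_1,\ 72\nu(e^{2\epsilon}\delta+\beta)\big)\text{-differentially oblivious}$$
*for $t$ corrupted users. Each user submits $O\big(\frac n{n-t}\,k\,e^{2\epsilon}\nu^3\ln(1/\beta)/\epsilon_1^2\big)$ messages to $\Sigma$.*

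The message count follows from the parameters. For correctness, the identifiers are distinct except with probability at most $M^22^{-2d}\le\beta$. For each $r$, independently, a given message shares its bucket with probability at most $1/2$. So every message is alone in some bucket except with probability at most $M2^{-d}\le\beta$. When both events hold, the output is correct.

### 4.2 Analysis of Obliviousness

We use the swappable tagging of Lemma 3.2. The next lemma shows that a symbol with many cover copies can be moved to an empty slot at very little cost. Put $\epsilon_2=\epsilon_1/(3\nu)$.

**Lemma 4.2.** *Fix a symbol and $L+1$ disjoint ordered pairs of honest slots, numbered $0,\dots,L$. Fix also the side information and the contents of all other slots. Suppose each pair holds the symbol in one slot and $\bot$ in the other. In pairs $1,\dots,L$ the position of the symbol is uniform and independent, and in pair $0$ it is given by a bit $b$. Then the observations for $b=0$ and $b=1$ are $(\epsilon_2,\,8e^{2\epsilon}\delta+4\beta)$-close.*

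*Proof.* Each pair of slots carries an ordered pair of tags. List these $L+1$ pairs of tags in lexicographic order, and let $I_i$ be the place of pair $i$ in the list. Let $u$ consist of this list, the leakage $\Lambda$, and the restriction of $c$ to the other slots. Write
$$W(u,a)=\Pr[u,\ I_0=a],\qquad W(u)=\sum_aW(u,a).$$

Exchanging the tags of pairs $0$ and $i$ takes at most two transpositions. It leaves $u$ unchanged and replaces $I_0$ by $I_i$. By Fact 2.1, $(u,I_0)$ and $(u,I_i)$ are $(2\epsilon,2e^{2\epsilon}\delta)$-close. For uniform $i\in\{0,\dots,L\}$, the place $I_i$ is uniform and independent of $u$. Hence
$$\sum_{u,a}\big(W(u,a)-\tilde W(u,a)\big)\le2e^{2\epsilon}\delta,\qquad\text{where}\quad\tilde W(u,a)=\min\Big\{W(u,a),\ \frac{e^{2\epsilon}W(u)}{L+1}\Big\}.\tag{7}$$

Let $X_a\in\{0,1\}$ indicate which tag of the $a$th listed pair carries the symbol. The observation is a function of $(u,X)$. Given the tagging, $X_{I_0}=b$ and the other $L$ bits are uniform and independent. So $(u,X)$ has distribution
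$$P_b(u,X)=2^{-L}\sum_aW(u,a)\,\mathbf 1[X_a=b].$$

Let $\mu=\tanh(\epsilon_2/2)$, which is at least $\epsilon_2/3$ because $\epsilon_2\le1$. The identity
$$P_0-e^{\epsilon_2}P_1=\tfrac12(1+e^{\epsilon_2})\big[(P_0-P_1)-\mu(P_0+P_1)\big]$$
gives, for uniform $X\in\{0,1\}^{L+1}$,
$$\Delta_{\epsilon_2}(P_0,P_1)=(1+e^{\epsilon_2})\sum_u\mathbb E_X\Big(\sum_aW(u,a)(-1)^{X_a}-\mu W(u)\Big)_+ .$$

By (7), replacing $W(u,a)$ by $\tilde W(u,a)$ changes the sum over $u$ by at most $2e^{2\epsilon}\delta$. After the replacement, the quantity inside the expectation is at most $W(u)$. Moreover, $\sum_a\tilde W(u,a)^2\le e^{2\epsilon}W(u)^2/(L+1)$. By Hoeffding's inequality, the quantity is positive with probability at most
$$\exp\Big(-\frac{\mu^2(L+1)}{2e^{2\epsilon}}\Big)\le\exp\Big(-\frac{\epsilon_2^2L}{18e^{2\epsilon}}\Big)\le\beta .$$
Since $1+e^{\epsilon_2}\le4$, we get $\Delta_{\epsilon_2}(P_0,P_1)\le8e^{2\epsilon}\delta+4\beta$. The other direction is symmetric. $\square$

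*Proof of Theorem 4.1.* Consider two input lists that differ by a transposition of honest positions. Couple the two executions so that each message keeps its identifier and buckets, and all other coins used to fill slots agree. The slot contents then differ by $\nu$ exchanges between honest data slots, which involve at most $2\nu$ symbols.

For any fixed symbol, the number of honest cover copies is binomial with mean at least $(n-t)B/(4M\nu)\ge2L$. It is below $L$ with probability at most $e^{-L/4}\le\beta$. Thus, except with probability at most $2\nu\beta$, every symbol involved has at least $L$ honest cover copies. Fix the side information, identifiers, and buckets so that this holds. The positions chosen in the honest cover pairs remain uniform and independent.

Using an honest spare slot, each exchange can be carried out by three moves of a symbol into an empty slot. None of these moves touches a cover slot. Lemma 4.2 applies to each move: take the source and destination as pair $0$, take $L$ honest cover pairs of the moved symbol as the other pairs, and average over the remaining cover positions.

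There are $3\nu$ moves and $3\nu\epsilon_2=\epsilon_1\le1$. By Fact 2.1, convexity, and Lemma 3.2, the two views are $(\epsilon_1,\delta_1)$-close with
$$\delta_1\le3\nu e\,(8e^{2\epsilon}\delta+4\beta)+2\nu\beta+\beta\le72\nu(e^{2\epsilon}\delta+\beta).\qquad\square$$

### 4.3 Compiling for an Arbitrary Shuffler

**Theorem 4.3.** *Fix a constant $\eta\in(0,1/2)$, and let $t\le(1-2\eta)n$. Let $\Pi$ be an $m$-message protocol with $\ell$-bit messages that is $(\epsilon',\delta')$-DP for $t+2\eta n$ corrupted users. Let $\epsilon\ge0$, $\zeta\in(0,1]$, and $\beta\in(0,1/8]$, and put*
$$\Gamma=\big(\ell+\log(nm/\beta)\big)\log(nm/\beta).$$
*There is a public-coin protocol whose only communication is one call to a shuffle protocol $\Sigma$, with the following properties.*

1. *Each user submits $O\big(e^{2\epsilon}m^3\Gamma^3\log^3(1/\beta)/\zeta^2\big)$ messages, each of $O\big(\epsilon+\log(nm\ell/(\beta\zeta))\big)$ bits.*
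2. *On every input, the output is within statistical distance $2\beta$ of the output of $\Pi$.*
3. *If $\Sigma$ is $(\epsilon,\delta)$-differentially oblivious for $t$ corrupted users and is not given the public coins, then the protocol is $(\epsilon'+\zeta,\delta'')$-DP for $t$ corrupted users, where*
$$\delta''=3\delta'+2e^{-\eta n/3}+O\big(e^{\epsilon'}nm\Gamma\,(e^{2\epsilon}\delta+\beta)\big).$$

*The implied constants depend only on $\eta$.*

*Proof.* Set $k=2Km$ and $\epsilon_1=\zeta/(23\kappa Km\ln(1/\beta))$. Run the protocol of Figure 1, and use the protocol of Figure 2 as its shuffler. The two use independent public coins.

The messages produced by Figure 1 have $O(\ell+\log(nm/\beta))$ bits, so Figure 2 has $\nu=O(\Gamma)$. Also $n/(n-t)\le1/(2\eta)$. Theorem 4.1 now gives the message count and the second claim. If $N$ is the total number of slots in Figure 2, the alphabet has at most $4N$ symbols. The masked messages therefore have $O(\log(N/\beta))$ bits, which completes the first claim.

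By Theorem 4.1, the shuffler used by Figure 1 is $(\epsilon_1,\delta_1)$-differentially oblivious for $t$ corrupted users, with $\delta_1=O(\Gamma(e^{2\epsilon}\delta+\beta))$. We have
$$\kappa Km\epsilon_1=\frac{\zeta}{23\ln(1/\beta)}\le\frac1{23\ln8}<\frac1{44}.$$
So Theorem 3.1 applies, with $\epsilon''=\epsilon'+\zeta$, and gives the third claim. $\square$

In particular, suppose that $\epsilon$ and $\epsilon'$ are constants, that $\delta$ and $\delta'$ are negligible in $n$, and that $m$, $\ell$, and $1/\zeta$ are polylogarithmic in $n$. Take $\beta=n^{-\log n}$. The compiled protocol then submits polylogarithmically many bits per user, has privacy loss $\epsilon'+\zeta$ with negligible $\delta''$, and has the output distribution of $\Pi$ up to negligible error.
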